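\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Px}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vb}{V^{\mathrm{b}}}
\newcommand{\Vp}{V^{\mathrm{p}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Look-Back Barriers and the Value of Regime Information in De Finetti's Poissonian Dividend Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much knowledge of the regime is worth in De Finetti's problem with Poisson dividend dates, capital injection at unit cost $\phi>1$, and a spectrally positive Markov additive surplus. Strategies are compared by their friction cost, which is the shortfall from the optimal value when a unit of dividends is also worth $\phi$. Under a common discount rate, we construct a strategy that uses neither the regime nor the law of the surplus. Its friction cost is exactly $(1-\phi^{-\phi/(\phi-1)})^{-1}<e/(e-1)$ times that of a prophet who sees the whole future. The strategy is an average of barrier strategies, each of which retains only the rise of the uncontrolled surplus above its recent minimum. For regime-dependent discount rates that are observed and have a given upper bound, we obtain a larger factor, in closed form, which depends on the Poisson rate. Over the class of finite-state models, both factors are best possible as bounds on the value of foresight and also as bounds on the value of observing the regime.
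\end{abstract}

\section{Introduction}

A firm that distributes cash today may have to raise it again at a premium tomorrow. The bail-out version of De Finetti's dividend problem describes this trade-off. It was solved for spectrally negative L\'evy processes in \cite{APP}, and for spectrally positive ones with Poisson dividend dates in \cite{PY}. In both cases the firm should pay out whatever exceeds a constant barrier.

When the surplus is a Markov additive process (MAP), the barrier depends on the regime. Following the fixed-point method of \cite{JP}, this was proved for unrestricted dividend dates in \cite{WYY,MNPY}. For Poisson dates it was proved in \cite{MMNP} in the spectrally negative case, and by Bo, Wang and Yan \cite{BWY} in the spectrally positive case. The most general published result we know of is due to Noba \cite{Noba}, who characterizes all optimal strategies for renewal dates and a general modulating process. Each of these strategies requires the board to observe the regime and to know the model. A hidden regime can be handled by filtering, as in \cite{Sz} for a diffusion without injections, but the model must still be known.

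This raises a question about the regime-modulated barrier of \cite{BWY}: how much can be lost by a board that does not have this information? We give a sharp answer in terms of the friction cost, the part of the value that is lost because capital costs more than dividends earn. Under a common discount rate, an explicit model-free strategy has friction cost exactly $\rho_0=(1-\phi^{-\phi/(\phi-1)})^{-1}$ times that of a prophet. This is an identity, valid for every model and every Poisson rate. It bounds the joint value of knowing the model, seeing the regime and foreseeing the future. We show that seeing the regime alone can be worth this whole factor in the limit, and so can foresight alone. Constant barriers do much worse: over all models and Poisson rates, their factor is $\phi/(\phi-1)$. If the discount rate also switches, as it does in \cite{BWY}, then $\rho_0$ is no longer valid. We find the sharp replacement for rates bounded by $\bar r$. It depends on the Poisson rate $\gamma$ and changes form at $(\phi-1)\gamma=\bar r$.

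The underlying idea comes from the rent-or-buy, or ski rental, problem. Holding cash resembles renting, and paying it out resembles buying. The ratio $e/(e-1)$ and the exponential weighting of waiting times are due to Karlin, Manasse, McGeoch and Owicki \cite{KMMO}. El-Yaniv, Kaniel and Linial \cite{EKL} added an interest rate, and $\rho_0$ should be regarded as the continuous-time counterpart of their constant for a single item. Lu and Chen \cite{LC} split a server provisioning problem into rent-or-buy problems by a last-in-first-out rule, and observed that a prophet needs only a finite look-ahead. In these works a purchase can be made in any period or at any time, and the interest rate is constant or absent. Here payments are confined to Poisson dates, the cash flow may have unbounded variation, and the discount rate is random. To our knowledge, the identity in this setting, the constant for switching discount rates, and the sharpness of both constants for MAPs are new.

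Section~\ref{sec:model} states the problem and the results. Section~\ref{sec:aux} solves an auxiliary problem with foresight and evaluates the look-back strategies. Section~\ref{sec:proof} proves the results, and Section~\ref{sec:num} tabulates the constants. Two appendices contain standard facts and one technical proof.

\section{Problem Formulation and Main Results}\label{sec:model}

We work with the model of \cite{BWY}. The regime $Y$ is a continuous-time Markov chain on a finite set $I$. Its initial law is arbitrary, and absorbing regimes are allowed. The uncontrolled surplus $X$ starts at $x\ge0$. In regime $i$ it evolves as a spectrally positive L\'evy process with finite mean and non-monotone paths. At a switch from $i$ to $j$ it makes an independent integrable jump $J_{ij}\le0$. The dividend dates $T_1<T_2<\cdots$ are the jump times of a Poisson process $N$ of rate $\gamma>0$, independent of $(X,Y)$. Given discount rates $r_i>0$, put $A_t:=\int_0^t r_{Y_s}ds$.

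A \emph{policy} $\pi=(D,R)$ is a pair of non-decreasing c\`adl\`ag processes, the cumulative dividends and injections, with $D_{0-}=R_{0-}=0$. We require that $D$ changes only at the dates $T_n$, that
\[
X_t-D_t+R_t\ge0\quad\text{for all }t\ge0,
\]
and that $\Ex\int_{[0,\infty)}e^{-A_t}dR_t<\infty$. For $\phi>1$, the performance of $\pi$ is
\[
J(\pi):=\Ex\int_{[0,\infty)}e^{-A_t}\,d(D_t-\phi R_t).
\]
Three levels of information give three values $\Vb\le V\le\Vp$:
\begin{itemize}
\item the \emph{blind} value $\Vb$ is the supremum of $J$ over policies adapted to $(X,A,N)$;
\item $V$ is the supremum over policies adapted to $(X,Y,N)$, that is, the value function of \cite{BWY} averaged over $Y_0$;
\item the \emph{prophet's} value $\Vp$ is the supremum over all policies.
\end{itemize}
These values can have either sign, so we measure them from the reference point
\begin{equation}\label{eq:M}
M:=\phi\,\sup_{\pi}\Ex\int_{[0,\infty)}e^{-A_t}\,d(D_t-R_t).
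\end{equation}
By Proposition~\ref{prop:prophet} below, this supremum is attained by paying out everything at every date. Hence $M$ is the same at all three levels of information. We call $M-J(\pi)\ge0$ the \emph{friction cost} of $\pi$. After division by $\phi$, it is the total burden of a tax on dividends at rate $1-1/\phi$: the tax paid, plus the interest lost on the extra cash retained.

We look for the smallest constants $\rho$ such that, in every model,
\begin{align}
M-\Vb&\le\rho\,(M-V),\label{eq:regime}\\
M-V&\le\rho\,(M-\Vp).\label{eq:foresight}
\end{align}
The first inequality bounds the value of observing the regime. The second bounds the value of foresight.

To describe our strategies, extend $X$, $D$ and $R$ by zero to negative times and write
\[
m(s,t):=\inf\{X_u:\ u\in\mathbb{R},\ s\le u\le t\},\qquad -\infty\le s\le t .
\]
Choose payment dates $\tau_1<\tau_2<\cdots$ among the $T_n$, and cut-off times $\theta_1\le\theta_2\le\cdots$ with $\theta_n\le\tau_n$. Set $\tau_0=\theta_0=-\infty$. The associated \emph{look-back strategy} is
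\begin{equation}\label{eq:lookback}
\Delta D_{\tau_n}:=m(\theta_n,\tau_n)-m(\theta_{n-1},\tau_n),\qquad
R_t:=D_t-m(\theta_n,t)\quad\text{for }\tau_n\le t<\tau_{n+1}.
\end{equation}
At $\tau_n$ it pays the surplus down to the barrier $X_{\tau_n}-m(\theta_n,\tau_n)$, which is the rise of $X$ from its lowest point since $\theta_n$. It injects capital only to keep the surplus non-negative.

Fix $\bar r\ge\max_i r_i$ and put
\[
k:=\frac{\phi}{\phi-1},\qquad \eta:=\frac{\gamma}{\bar r},\qquad \beta:=(\phi-1)\eta,\qquad
\ell:=\Big(\log\frac{\phi\eta}{1+\eta}\Big)^+ .
\]
Note that $\ell>0$ exactly when $\beta>1$. For $a\ge0$, let $t\ominus a$ be the time $s$ at which $A_s=A_t-a$, or $-\infty$ if $A_t<a$. We use two families of look-back strategies.
\begin{itemize}
\item The strategy $\pi_0^a$ has $\tau_n=T_n$ and $\theta_n=T_n\ominus a$. Under a common discount rate $r$, it looks back over a window of length $a/r$. Let $\pi_0$ be the average of the $\pi_0^a$ with respect to the probability density proportional to $e^{ka}$ on $[0,\log\phi]$.
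\item For $\pi_1^a$, mark each date $T_n$ independently with probability $r_{Y_{T_n}}/\bar r$. The $\tau_n$ are the marked dates. The cut-off $\theta_n$ is the last date, marked or not, strictly before $\tau_n\ominus a$, or $-\infty$ if there is none. Let $\pi_1$ be the average of the $\pi_1^a$ over the marks and over $a$. The law of $a$ is obtained by normalizing the measure with an atom $\phi/(\phi+\beta)$ at $0$ and density $ke^{ka}$ on $(0,\ell]$.
\end{itemize}
The averages are taken of the processes $(D,R)$. Thus $\pi_0$ and $\pi_1$ are non-randomized and adapted to $(X,A,N)$, and their definitions do not involve the law of $(X,Y)$.

Finally, define $\rho_0:=1/(1-\delta_0)$ and $\rho_1:=1/(1-\delta_1)$, where
\begin{equation}\label{eq:delta}
\delta_0:=\phi^{-k},\qquad
\delta_1:=\begin{cases}
\dfrac{1}{\phi+\beta}, & \beta\le1,\\[1em]
\phi^{-k}\,\dfrac{(1+1/\eta)^k}{1+k/\eta}, & \beta\ge1.
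\end{cases}
\end{equation}

\begin{theorem}\label{thm:common}
Fix $\gamma,r>0$ and $\phi>1$.
\begin{itemize}
\item[(a)] In every model with $r_i=r$ for all $i$,
\begin{equation}\label{eq:identity}
M-J(\pi_0)=\rho_0\,(M-\Vp).
\end{equation}
In particular, \eqref{eq:regime} and \eqref{eq:foresight} hold with $\rho=\rho_0$.
\item[(b)] Neither \eqref{eq:regime} nor \eqref{eq:foresight} holds in all such models with a smaller constant. For \eqref{eq:foresight}, models with two regimes suffice to show this.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:switch}
Fix $\gamma,\bar r>0$ and $\phi>1$.
\begin{itemize}
\item[(a)] In every model with $0<r_i\le\bar r$ for all $i$,
\begin{equation}\label{eq:ineq}
M-J(\pi_1)\le\rho_1\,(M-\Vp).
\end{equation}
In particular, \eqref{eq:regime} and \eqref{eq:foresight} hold with $\rho=\rho_1$.
\item[(b)] Neither \eqref{eq:regime} nor \eqref{eq:foresight} holds in all such models with a smaller constant.
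\end{itemize}
\end{theorem}

The policies defining $\Vb$ may be tailored to the model. So the theorems also say that filtering in a known model does not improve on the worst-case guarantees of $\pi_0$ and $\pi_1$. The simplest way of ignoring the regime is a single barrier, and it has a weaker guarantee.

\begin{proposition}\label{prop:constant}
Let $V^{\mathrm c}$ be the supremum of $J$ over the strategies that pay the excess above one constant $b\in[0,\infty]$ at each date and inject minimally. Then $M-V^{\mathrm c}\le k\,(M-V)$ in every model. No constant smaller than $k=\phi/(\phi-1)$ works for all $\gamma$, even with two regimes and a common discount rate.
\end{proposition}

The proofs have three steps.
\begin{itemize}
\item[(i)] Express the prophet's value, for every price of dividends, through minima of $X$ over moving windows (Proposition~\ref{prop:prophet}).
\item[(ii)] Express the performance of the look-back strategies through the same function (Proposition~\ref{prop:lookback}). Parts (a) then follow by integration and Jensen's inequality.
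\item[(iii)] Build models with a single large loss, whose timing leaves an uninformed board indifferent between paying and waiting. These give parts (b).
\end{itemize}

\section{Auxiliary Control Problem with Foresight}\label{sec:aux}

In this section we measure time by $A$, keeping the same letters for the time-changed processes and dates. The discount factor becomes $e^{-t}$. Given $(X,Y)$, the dates form an inhomogeneous Poisson process with bounded intensity, and the marked dates form a Poisson process of constant rate $\eta$. With $X_t^*:=\sup_{s\le t}|X_s|$, there is a constant $c$ such that
\begin{equation}\label{eq:growth}
\Ex X^*_t\le c(1+t),\qquad \Ex[N_t\mid X,Y]\le ct .
\end{equation}
See Appendix~\ref{app:A} for these facts. Nothing else about the c\`adl\`ag process $X$ is used in this section or in Section~\ref{sec:upper}. In particular, \eqref{eq:identity} and \eqref{eq:ineq} need neither the Markov property nor spectral positivity.

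For $z\in[0,1]$, consider the auxiliary problem
\begin{equation}\label{eq:aux}
P(z):=\sup_{\pi}\ \Ex\int_{[0,\infty)}e^{-t}\,d(zD_t-R_t),
\end{equation}
where the supremum is over all policies. As a supremum of affine functions, $P$ is convex. Moreover,
\begin{equation}\label{eq:MP}
M=\phi P(1),\qquad \Vp=\phi P(1/\phi).
\end{equation}
Let $T_0:=-\infty$, and let $\sigma(t)$ be the largest $T_n$, $n\ge0$, that is strictly less than $t$.

\begin{proposition}\label{prop:prophet}
For every $u\ge0$,
\begin{equation}\label{eq:f}
P(e^{-u})=f(u):=\Ex\int_0^\infty e^{-t}\,m\big(\sigma(t-u),t\big)\,dt .
\end{equation}
For $u=0$, it is optimal to pay out the whole surplus at every date and to inject minimally.
\end{proposition}

\begin{proof}
By Fubini's theorem, the integral in \eqref{eq:aux} with $z=e^{-u}$ equals
\[
\int_0^\infty e^{-t}(D_{t-u}-R_t)\,dt .
\]
Suppose that $t-u$ is not a date, and let $s$ be a real number with $\sigma(t-u)\le s\le t$. Then $D_{t-u}\le D_s$ and $R_t\ge R_s$, so $D_{t-u}-R_t\le D_s-R_s\le X_s$. Taking the infimum over $s$ gives $P(e^{-u})\le f(u)$.

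For the converse, define
\begin{gather*}
\Delta D_{T_n}:=m(T_n,T_n+u)-m(T_{n-1},T_n+u)\ge0,\qquad n\ge1,\\
R_t:=D_{t-u}-m(T_n,t)\quad\text{for }T_n+u\le t<T_{n+1}+u,\qquad n\ge0 .
\end{gather*}
This pair attains the bound, so it remains to show that it is a policy. The process $R$ vanishes at negative times and is right-continuous and non-decreasing on each of the stated intervals. At $t=T_n+u$ it equals $D_{T_n-}-m(T_{n-1},t)\ge R_{t-}$. Integrability follows from \eqref{eq:growth}, since $R_t\le(2N_t+1)X_t^*$.

To check that the surplus is non-negative, fix $t\in[T_n+u,T_{n+1}+u)$ and let $j\ge n$ be the last index with $T_j\le t$. For $n<i\le j$ we have $T_i\le t<T_i+u$. The quantity
\[
m(T_i,v)-m(T_{i-1},v)=\Big(m(T_i,v)-\inf_{T_{i-1}\le s<T_i}X_s\Big)^+
\]
is non-increasing in $v\ge T_i$. Hence $\Delta D_{T_i}\le m(T_i,t)-m(T_{i-1},t)$. Summing over $i$ gives $D_t-D_{t-u}\le m(T_j,t)-m(T_n,t)$, and therefore $D_t-R_t\le m(T_j,t)\le X_t$.

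When $u=0$, the surplus on $[T_n,T_{n+1})$ is $X_t-m(T_n,t)$, which is the last assertion.
\end{proof}

We turn to the look-back strategies. In \eqref{eq:lookback}, the surplus $X_t-m(\theta_n,t)$ is non-negative. The process $R$ is non-decreasing, because $R_{\tau_n}=D_{\tau_n-}-m(\theta_{n-1},\tau_n)\ge R_{\tau_n-}$. Both $D_t$ and $R_t$ are at most $(2N_t+1)X_t^*$, whatever the cut-offs and marks. So look-back strategies are policies, and by dominated convergence so are their averages. The performance of an average is the average of the performances.

For a bounded measurable function $h$ on $[0,\infty)$, write
\[
\bar h(a):=\int_0^\infty\eta e^{-\eta v}h(a+v)\,dv .
\]
Then $\bar h$ is absolutely continuous, and $\bar h'=\eta(\bar h-h)$ almost everywhere. We apply this to $f$ and to
\[
g(a):=\Ex\int_0^\infty e^{-t}m(t-a,t)\,dt .
\]
Both functions are bounded, by \eqref{eq:growth}.

\begin{proposition}\label{prop:lookback}
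Consider either of the following cases:
\begin{itemize}
\item[(i)] $r_i=\bar r$ for all $i$, $\pi^a=\pi_0^a$ and $h=g$;
\item[(ii)] $r_i\le\bar r$ for all $i$, $\pi^a=\pi_1^a$ and $h=f$.
\end{itemize}
Then, for all $a,w\ge0$,
\begin{align}
J(\pi^a)&=(\phi+\beta)\bar h(a)-\beta h(a),\label{eq:Ja}\\
\int_0^w ke^{ka}J(\pi^a)\,da&=\phi\big(e^{kw}\bar h(w)-\bar h(0)\big).\label{eq:Jint}
\end{align}
In case (i), moreover, $\bar g=f$.
\end{proposition}

\begin{proof}
In case (i) every date is marked. Put $c_a(t):=t-a$ in case (i) and $c_a(t):=\sigma(t-a)$ in case (ii), with $c_a(-\infty):=-\infty$. In both cases $\theta_n=c_a(\tau_n)$, and
\[
h(a)=\Ex\int_0^\infty e^{-t}m(c_a(t),t)\,dt,\qquad c_a(t-v)=c_{a+v}(t).
\]
Also, $c_a(t)$ depends only on the dates strictly before $t$. Let $\tau(t)$ be the last marked date strictly before $t$, or $-\infty$ if there is none. Write $\Ex^\circ$ for expectation given $(X,Y)$.

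Fix $t>0$. A marked date $s<t$ equals $\tau(t)$ exactly when $(s,t)$ contains no marked date. The latter event has probability $e^{-\eta(t-s)}$ and is independent of the dates before $s$. The Mecke formula \eqref{eq:mecke} therefore gives
\begin{align*}
\Ex^\circ m\big(c_a(\tau(t)),t\big)
&=\int_0^t\eta e^{-\eta(t-s)}\,\Ex^\circ m(c_a(s),t)\,ds+e^{-\eta t}m(-\infty,t)\\
&=\int_0^\infty\eta e^{-\eta v}\,\Ex^\circ m(c_{a+v}(t),t)\,dv .
\end{align*}
In the second line we used that $m(s,t)=m(-\infty,t)$ for all $s<0$. Since $D_t-R_t=m(c_a(\tau(t)),t)$ outside the marked dates, it follows that
\[
\Ex\int_{[0,\infty)}e^{-t}d(D_t-R_t)=\Ex\int_0^\infty e^{-t}(D_t-R_t)\,dt=\bar h(a).
\]
The dividend at a marked date $t$ is $m(c_a(t),t)-m(c_a(\tau(t)),t)$. Given $(X,Y)$, it depends only on the dates and marks before $t$. Applying \eqref{eq:mecke} again,
\[
\Ex\int_{[0,\infty)}e^{-t}dD_t=\eta\big(h(a)-\bar h(a)\big).
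\]
As $D-\phi R=\phi(D-R)-(\phi-1)D$, this proves \eqref{eq:Ja}.

By \eqref{eq:Ja}, $J(\pi^a)=\phi\bar h(a)+(\phi-1)\bar h'(a)$ for almost every $a$. Since $k(\phi-1)=\phi$, the function $ke^{ka}J(\pi^a)$ is almost everywhere the derivative of $\phi e^{ka}\bar h(a)$. This proves \eqref{eq:Jint}.

Finally, in case (i) the dates form a Poisson process of rate $\eta$ independent of $X$. Hence $\Ex^\circ m(\sigma(t-u),t)=\int_0^\infty\eta e^{-\eta v}m(t-u-v,t)\,dv$, which gives $f=\bar g$.
\end{proof}

The relation $\bar g=f$ is the reason why $\gamma$ does not appear in $\rho_0$. It says that going back a fixed time and then to the previous date has the same law as taking these two steps in the opposite order. This fails when the discount rate switches, because the dates are then not stationary on the clock $A$.

\section{Proofs of the Main Results}\label{sec:proof}

\subsection{The guarantees}\label{sec:upper}

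Since $J(\pi_0)$ and $J(\pi_1)$ are at most $\Vb$, and $\Vb\le V\le\Vp$, it suffices to prove \eqref{eq:identity} and \eqref{eq:ineq}.

\begin{proof}[Proof of Theorem~\ref{thm:common}(a)]
Take $\bar r=r$. Apply \eqref{eq:Jint} with $w=\log\phi$ and $\bar h=f$, and then use \eqref{eq:MP} and \eqref{eq:f}:
\[
(\phi^k-1)J(\pi_0)=\phi^k\,\phi f(\log\phi)-\phi f(0)=\phi^k\Vp-M .
\]
Thus $\Vp=(1-\delta_0)J(\pi_0)+\delta_0M$, which is \eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:switch}(a)]
We must show that $(1-\delta_1)J(\pi_1)+\delta_1M\ge\Vp$. Since $f(u)=P(e^{-u})$ and $P$ is convex, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\bar f(a)\ge P\Big(e^{-a}\frac{\eta}{1+\eta}\Big).
\end{equation}

Suppose first that $\beta\ge1$. Then $e^{-\ell}\eta/(1+\eta)=1/\phi$, and \eqref{eq:delta} can be written as
\begin{equation}\label{eq:delta1}
\delta_1=e^{-k\ell}\frac{\beta}{\phi+\beta}.
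\end{equation}
The measure defining $\pi_1$ has total mass $e^{k\ell}-\beta/(\phi+\beta)=e^{k\ell}(1-\delta_1)$. By \eqref{eq:Ja} at $a=0$ and \eqref{eq:Jint} at $w=\ell$,
\begin{align*}
e^{k\ell}(1-\delta_1)J(\pi_1)
&=\frac{\phi}{\phi+\beta}\big((\phi+\beta)\bar f(0)-\beta f(0)\big)+\phi\big(e^{k\ell}\bar f(\ell)-\bar f(0)\big)\\
&=\phi e^{k\ell}\bar f(\ell)-\frac{\beta}{\phi+\beta}M .
\end{align*}
Hence $(1-\delta_1)J(\pi_1)+\delta_1M=\phi\bar f(\ell)\ge\phi P(1/\phi)=\Vp$, by \eqref{eq:jensen}.

Now suppose that $\beta\le1$. Then $\ell=0$ and $J(\pi_1)=(\phi+\beta)\bar f(0)-\beta f(0)$. With $\delta_1=1/(\phi+\beta)$ and $M=\phi f(0)$, we obtain
\begin{align*}
(1-\delta_1)J(\pi_1)+\delta_1M&=(\phi+\beta-1)\bar f(0)+(1-\beta)f(0)\\
&\ge(\phi+\beta-1)P\Big(\frac{\eta}{1+\eta}\Big)+(1-\beta)P(1).
\end{align*}
The two weights are non-negative and sum to $\phi$. For every $\beta$ we have
\begin{equation}\label{eq:alg}
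(\phi+\beta-1)\frac{\eta}{1+\eta}=\beta ,
\end{equation}
so the weighted mean of the two arguments is $1/\phi$. By convexity, the right-hand side is at least $\phi P(1/\phi)=\Vp$.
\end{proof}

\subsection{Models with one loss}

We return to calendar time. By a change of time unit, we assume that $r=1$ in Theorem~\ref{thm:common} and $\bar r=1$ in Theorem~\ref{thm:switch}. Then $\gamma=\eta$.

Fix a spectrally positive L\'evy process $L$ with $L_0=0$, finite mean and non-monotone paths, independent of $(Y,N)$. Let $\zeta\in(0,\infty]$ be the time at which $Y$ jumps into a distinguished absorbing regime $\partial$. For $\varepsilon>0$, the \emph{one-loss model} is
\[
X_t:=\one_{\{t<\zeta\}}+\varepsilon L_t .
\]
It belongs to the class of Section~\ref{sec:model}, with $x=1$, $J_{i\partial}=-1$, and all other switching jumps equal to zero. The next lemma reduces it to a stopping problem and is proved in Appendix~\ref{app:B}. We use the convention $e^{-\infty}=0$.

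\begin{lemma}\label{lem:oneloss}
Fix the chain, the discount rates and $\gamma$, and let $\varepsilon\downarrow0$.
\begin{itemize}
\item[(i)] For $z\in(0,1]$, we have $P(z)=\Ex\big(ze^{-A_{T_1}}-e^{-A_\zeta}\big)^++O(\varepsilon)$.
\item[(ii)] For a policy $\pi$, let $p_j$ be the jump at $T_j$ of $D'_t:=1\wedge\sum_{n}\Delta D_{T_n}\one_{\{T_n\le t,\,T_n<\zeta\}}$. Then, uniformly in $\pi$,
\[
J(\pi)\le\Ex\sum_{j\ge1}p_j\big(e^{-A_{T_j}}-\phi e^{-A_\zeta}\big)+O(\varepsilon).
\]
\item[(iii)] If $\hat\xi\in[0,\infty]$ is a function of $Y_0$, then $V\ge\Vp-\phi\,\Ex\big|e^{-\hat\xi}-e^{-A_\zeta}\big|-O(\varepsilon)$.
\end{itemize}
\end{lemma}

We now specify the loss time. It is built from four independent ingredients: the length $S$ of an initial quiet period, a timer $H$, an alarm $\alpha$ that is exponential with rate $k-1$, and a coin $B\in\{0,1\}$ with $\Px(B=1)=1/(\phi+\beta)$. Set
\begin{equation}\label{eq:xi}
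\xi:=\begin{cases}\alpha,&\alpha<H,\\ H,&\alpha\ge H,\ B=1,\\ \infty,&\alpha\ge H,\ B=0,\end{cases}
\qquad\zeta:=S+\xi,\qquad A_t:=r_0(t\wedge S)+(t-S)^+ .
\end{equation}
For an integer $n>k-1$, we consider two cases.
\begin{itemize}
\item \emph{Case 0}, for Theorem~\ref{thm:common}. Here $S=0$, $H=\infty$ and $r_0=1$.
\item \emph{Case 1}, for Theorem~\ref{thm:switch}. Here $S$ is exponential with mean $n$, $r_0=n^{-2}$, and $H$ is Erlang with $n$ phases and mean $\ell+1/n$.
\end{itemize}
Each case is realized by a finite Markov chain in two ways.

In the \emph{plain version}, the regimes are the quiet period, the phases of the timer, $\partial$, and a safe absorbing regime entered at time $S+H$ when $\xi=\infty$. In Case 0 there are just two regimes, one before $\zeta$ and one after.

In the \emph{revealing version}, the regime also carries the coin $B$, tossed at time $0$, and a counter that generates the alarm. Let $G$ be geometric on $\{1,2,\dots\}$ with success probability $(k-1)/n$. The counter starts at $C:=G\wedge(n^2+1)$. From time $S$ onwards it decreases by unit steps, at rate $k-1$ from the value $n^2+1$ and at rate $n$ from lower values. Let $\alpha$ be the time it would take to reach $0$.

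This $\alpha$ has the required law. Indeed, a sum of $G$ independent exponentials of rate $n$ is exponential with rate $k-1$. Given $G>n^2$, so is the sum of the first $G-n^2$ of them, and the counter's first step replaces that sum. Furthermore, $\Px(G>n^2)\to0$ as $n\to\infty$, and
\[
\Ex\big[(\alpha-C/n)^2;\,G\le n^2\big]\le\frac{\Ex G}{n^2}=\frac{1}{n(k-1)}\to0 .
\]
Define $\hat\xi$ by \eqref{eq:xi}, with $\alpha$ replaced by $C/n$ and, in Case 1, with $H$ replaced by $\ell$. It is a function of $Y_0$. In Case 1, $H\to\ell$ and $r_0S\to0$ in probability, and $\alpha$ has no atom at $\ell$. So in both cases $\Ex|e^{-\hat\xi}-e^{-A_\zeta}|\to0$.

From now on, limits are taken first as $\varepsilon\downarrow0$ and then as $n\to\infty$. Lemma~\ref{lem:oneloss}(iii) gives
\begin{equation}\label{eq:reveal}
\Vp-V\to0\qquad\text{in the revealing version.}
\end{equation}

Let $\mathbb G=(\mathcal G_t)$ be the filtration generated by the processes $N$, $L$ and $\one_{\{\zeta\le t\}}$, with $S$ and the phase lengths of $H$ known at time $0$. Let $V^{\mathbb G}$ be the supremum of $J$ over $\mathbb G$-adapted policies. The numbers $M$, $\Vp$ and $V^{\mathbb G}$ are the same in the two versions. In the plain version $(X,Y,N)$ is $\mathbb G$-adapted, and in the revealing version $(X,A,N)$ is. Hence
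\begin{equation}\label{eq:dominate}
V\le V^{\mathbb G}\ \text{ in the plain version},\qquad \Vb\le V^{\mathbb G}\ \text{ in the revealing version}.
\end{equation}

\begin{lemma}\label{lem:indiff}
In Case 0, $V^{\mathbb G}\le O(\varepsilon)$. In Case 1,
\[
V^{\mathbb G}\le\frac{\beta}{\phi+\beta}\,\Ex e^{-kH}+\frac1n+O(\varepsilon).
\]
\end{lemma}

\begin{proof}
In Case 1, let $T^*$ be the first date after $S+H$ and put $Q:=\one_{\{\zeta=\infty\}}e^{-A_{T^*}}$. In Case 0, put $Q:=0$. We claim that
\begin{equation}\label{eq:claim}
e^{-A_{T_j}}\le\Ex\big[\phi e^{-A_\zeta}+Q\,\big|\,\mathcal G_{T_j}\big]+r_0S\qquad\text{on }\{T_j<\zeta\}.
\end{equation}
There are three possibilities on this event.

Suppose that $S\le T_j<S+H$, and let $u:=S+H-T_j$. Given $\mathcal G_{T_j}$, the residual alarm is exponential with rate $k-1$, the coin has its original law, and $T^*-S-H$ is exponential with rate $\eta$. These three are independent. The conditional expectation in \eqref{eq:claim} is therefore
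\[
e^{-A_{T_j}}\Big[\phi\,\frac{k-1}{k}\big(1-e^{-ku}\big)
+e^{-ku}\Big(\frac{\phi}{\phi+\beta}+\frac{\phi+\beta-1}{\phi+\beta}\cdot\frac{\eta}{1+\eta}\Big)\Big].
\]
The bracket equals $1$, by $\phi(k-1)=k$ and \eqref{eq:alg}. This covers Case 0, with $u=\infty$.

If $T_j<S$, the same computation started at time $S$ shows that the conditional expectation is $e^{-r_0S}\ge1-r_0S$. If $T_j>S+H$, then $\zeta=\infty$ and $T^*\le T_j$, so $Q\ge e^{-A_{T_j}}$. This proves \eqref{eq:claim}.

For a $\mathbb G$-adapted policy, $p_j\ge0$ is $\mathcal G_{T_j}$-measurable and vanishes on $\{T_j\ge\zeta\}$, and $\sum_jp_j\le1$. Lemma~\ref{lem:oneloss}(ii) and \eqref{eq:claim} give
\[
J(\pi)\le\Ex\sum_jp_j(Q+r_0S)+O(\varepsilon)\le\Ex Q+r_0\Ex S+O(\varepsilon).
\]
In Case 1 we have $r_0\Ex S=1/n$, and \eqref{eq:alg} yields $\Ex Q\le\beta(\phi+\beta)^{-1}\Ex e^{-kH}$.
\end{proof}

\subsection{Sharpness}

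\begin{proof}[Proof of Theorems~\ref{thm:common}(b) and \ref{thm:switch}(b)]
We show that in Case $i\in\{0,1\}$ the difference $M-\Vp$ has a positive limit, and that
\begin{equation}\label{eq:goal}
\liminf\frac{M-V^{\mathbb G}}{M-\Vp}\ge\rho_i .
\end{equation}
By \eqref{eq:dominate}, the plain version then rules out every $\rho<\rho_i$ in \eqref{eq:foresight}. By \eqref{eq:reveal} and \eqref{eq:dominate}, the revealing version does the same in \eqref{eq:regime}.

In Case 0, Lemma~\ref{lem:oneloss}(i) gives
\[
P(e^{-u})\to\Ex\int_{T_1+u}^\infty e^{-t}\,\Px(\zeta>t)\,dt=\frac{e^{-ku}}{k}\,\Ex e^{-kT_1}.
\]
So $M$ has a positive limit and $\Vp/M\to\phi^{-k}=\delta_0$. Together with Lemma~\ref{lem:indiff}, this proves \eqref{eq:goal}.

In Case 1, put $v:=e^{-k\ell}\beta/(\phi+\beta)$, and let $\xi_\infty$ be given by \eqref{eq:xi} with $H=\ell$. Since $\Px(T_1<S)\to1$ and $r_0S\to0$, we have $A_{T_1}\to0$ in probability. Also $e^{-A_\zeta}\to e^{-\xi_\infty}$ in law. Hence $P(z)\to\Ex(z-e^{-\xi_\infty})^+$. Now
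\[
\phi\,\Ex e^{-\xi_\infty}=1-e^{-k\ell}+e^{-k\ell}\frac{\phi}{\phi+\beta}=1-v ,
\]
so $M\to\phi-1+v$. Lemma~\ref{lem:indiff} gives $\limsup V^{\mathbb G}\le v$, and therefore
\[
\liminf\,(M-V^{\mathbb G})\ge\phi-1 .
\]
All finite values of $\xi_\infty$ are at most $\ell<\log\phi$. Thus
\[
\Vp\to\Ex(1-\phi e^{-\xi_\infty})^+=\Px(\xi_\infty=\infty)=e^{-(k-1)\ell}\,\frac{\phi+\beta-1}{\phi+\beta}.
\]
If $\beta\ge1$, this limit equals $\phi v$ by \eqref{eq:alg}, and $v=\delta_1$ by \eqref{eq:delta1}. If $\beta\le1$, it equals $1-\delta_1$, while $\phi-1+v=\phi(1-\delta_1)$. In either case $M-\Vp\to(\phi-1)(1-\delta_1)>0$, and \eqref{eq:goal} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:constant}]
The barrier $b=\infty$ pays nothing and minimizes $R$, so its performance is $\phi P(0)$. Convexity gives $P(1)-P(1/\phi)\ge(1-1/\phi)(P(1)-P(0))$. Therefore
\[
M-V^{\mathrm c}\le k(M-\Vp)\le k(M-V).
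\]

For sharpness, take the one-loss model with regimes $\{1,\partial\}$ and discount rate $1$. Let $\Px(Y_0=1)=1/\phi$, and let $Y$ jump from $1$ to $\partial$ at rate $\lambda$. If $Y_0=\partial$, there is no loss and $\zeta=\infty$. Write $L^*_t:=\sup_{s\le t}|L_s|$. For the barrier $b$, we have $|p_1-(1-b)^+|\le2\varepsilon L^*_{T_1}$ on $\{T_1<\zeta\}$. The surplus is at most $b$ after each date, so $p_j\le2\varepsilon L^*_{T_j}$ for $j\ge2$. Lemma~\ref{lem:oneloss}(ii) now gives
\[
V^{\mathrm c}\le\big(\Ex[e^{-T_1}-\phi e^{-\zeta};\,T_1<\zeta]\big)^++O(\varepsilon).
\]
Let $\varepsilon\downarrow0$, then $\gamma\to\infty$, then $\lambda\to\infty$. The expectation tends to $1-\phi\,\Px(Y_0=1)=0$. By Lemma~\ref{lem:oneloss}(i), $M\to\phi-1$ and $\Vp\to1-1/\phi$. By part (iii), with $\hat\xi=0$ on $\{Y_0=1\}$ and $\hat\xi=\infty$ otherwise, also $V\to1-1/\phi$. Hence $\liminf(M-V^{\mathrm c})\ge\phi-1$, while $M-V\to(\phi-1)/k$.
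\end{proof}

\section{Numerical Illustration}\label{sec:num}

The example in \cite{BWY} has $\gamma=0.3$ and discount rates $0.05$ and $0.03$, so we take $\eta=6$. Table~\ref{tab} evaluates our constants at the injection costs used there.

\begin{table}[h]
\centering
\caption{Worst-case ratios of friction costs}\label{tab}
\begin{tabular}{lccccc}
\hline\hline
$\phi$ & 1.05 & 1.25 & 1.5 & 1.75 & 2\\
\hline
$\rho_0$ (common rate, any $\gamma$) & 1.56 & 1.49 & 1.42 & 1.37 & 1.33\\
$\rho_1$ (switching rates, $\eta=6$) & 3.86 & 1.63 & 1.46 & 1.39 & 1.34\\
$k$ (constant barrier, supremum over $\gamma$) & 21 & 5 & 3 & 2.33 & 2\\
\hline
\end{tabular}
\end{table}

Since $\phi\log\phi>\phi-1$, we always have $\rho_0<e/(e-1)$. Bernoulli's inequality in \eqref{eq:delta} shows that $\rho_1>\rho_0$ for $\beta\ge1$, and $\rho_1$ is larger still for $\beta<1$. As $\eta\to\infty$ we have $\rho_1\to\rho_0$, and as $\eta\to0$ we have $\rho_1\to k$. Thus rare dividend dates do not raise the worst-case value of information under a common discount rate, but they do when the rate switches. The first column is the only one with $\beta<1$.

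The theorems also enclose the value function of \cite{BWY} without any fixed-point iteration:
\[
\frac{\Vp-\delta_1M}{1-\delta_1}\le V\le\Vp ,
\]
with $\delta_0$ in place of $\delta_1$ under a common rate. Here $M=\phi f(0)$ and $\Vp=\phi f(\log\phi)$ are given by \eqref{eq:f}, which involves only the uncontrolled process and the dates.

The constants are sharp over all finite-state models. The examples for \eqref{eq:regime}, and those for Theorem~\ref{thm:switch}, use a growing number of regimes. The latter also use one discount rate that tends to zero. We have not determined the best constants in these cases when the number of regimes, or a positive lower bound on the rates, is prescribed.

\appendix

\section{Preliminaries on the Surplus and the Poisson Dates}\label{app:A}

Each L\'evy component of $X$ is the sum of a drift, a square-integrable martingale, and a compound Poisson process with integrable jumps. The switching rates are bounded and the $J_{ij}$ are integrable. Doob's inequality therefore gives $\Ex\sup_{s\le t}|X_s|\le c(1+t)$. Since $A_t/t$ lies between $\min_ir_i$ and $\bar r$, a bound of the same form holds after the time change.

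Given $(X,Y)$, the function $A$ is deterministic. By the mapping and marking theorems \cite[Chapter 5]{LP}, the points $A_{T_n}$, together with their marks, form a Poisson process $\Pi$. At the point $A_s$, the total intensity is $\gamma/r_{Y_s}$ and the intensity of marked points is $(\gamma/r_{Y_s})(r_{Y_s}/\bar r)=\eta$. This completes the proof of \eqref{eq:growth}. The Mecke formula \cite[Theorem 4.1]{LP}, applied to the marked points, reads
\begin{equation}\label{eq:mecke}
\Ex^\circ\sum_{n\ge1}F(\tau_n,\Pi)=\eta\int_0^\infty\Ex^\circ F(s,\Pi^s)\,ds .
\end{equation}
Here $\Pi^s$ is $\Pi$ with a marked point added at $s$. The formula holds for non-negative measurable $F$, and for signed $F$ when either side is finite for $|F|$.

\section{Proof of Lemma~\ref{lem:oneloss}}\label{app:B}

Let $X^0_t:=\one_{\{t<\zeta\}}$ for $t\ge0$. If $(D,R)$ is a policy for one of $X$ and $X^0$, then $(D,R+\varepsilon L^*)$ is a policy for the other. The extra injections cost $\phi\varepsilon\,\Ex\int e^{-A_t}dL^*_t=O(\varepsilon)$, uniformly in the policy. This transfer leaves $D$ unchanged, and both $X^0$ and $L$ are adapted to $(X,Y)$. So it suffices to prove the three statements for $X^0$, without error terms.

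\emph{(i)} We apply Proposition~\ref{prop:prophet} to $X^0$. On the clock $A$, the minimum $m(\sigma(t-u),t)$ equals $1$ if $A_{T_1}+u<t<A_\zeta$, and equals $0$ otherwise. Its integral against $e^{-t}dt$ is $(e^{-u}e^{-A_{T_1}}-e^{-A_\zeta})^+$.

\emph{(ii)} Non-negativity of the surplus gives $R_t\ge(D_t-1)^+$ for $t<\zeta$, and $R_t\ge D_t$ for $t\ge\zeta$. In both cases
\[
R_t\ge D_t-D'_t+D'_\infty\one_{\{t\ge\zeta\}} .
\]
Since $D\ge D'$ and $\phi>1$, it follows that $D_t-\phi R_t\le D'_t-\phi D'_\infty\one_{\{t\ge\zeta\}}$. Integrating against $e^{-A_t}dA_t$ and taking expectations gives the claim.

\emph{(iii)} Put $y:=e^{-A_{T_1}}-\phi e^{-A_\zeta}$ and $\hat y:=e^{-A_{T_1}}-\phi e^{-\hat\xi}$. On the event $\{T_1<\zeta,\ \hat y>0\}$, pay one unit at $T_1$ and inject one unit at $\zeta$ if $\zeta<\infty$. Otherwise do nothing. This policy is adapted to $(Y,N)$. Since $y<0$ on $\{T_1\ge\zeta\}$, its payoff satisfies
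\[
y\,\one_{\{T_1<\zeta,\ \hat y>0\}}\ge y^+-|y-\hat y| .
\]
By (i), $\Ex y^+=\Vp$, and the claim follows. \qed

\begin{thebibliography}{99}

\bibitem{APP} F. Avram, Z. Palmowski and M. R. Pistorius. On the optimal dividend problem for a spectrally negative L\'evy process. \emph{Ann. Appl. Probab.} 17 (2007), 156--180.

\bibitem{BWY} L. Bo, W. Wang and K. Yan. De Finetti's Poissonian dividend control problem under spectrally positive Markov additive process. arXiv:2311.04555, 2023.

\bibitem{EKL} R. El-Yaniv, R. Kaniel and N. Linial. Competitive optimal on-line leasing. \emph{Algorithmica} 25 (1999), 116--140.

\bibitem{JP} Z. Jiang and M. Pistorius. Optimal dividend distribution under Markov regime switching. \emph{Finance Stoch.} 16 (2012), 449--476.

\bibitem{KMMO} A. R. Karlin, M. S. Manasse, L. A. McGeoch and S. Owicki. Competitive randomized algorithms for nonuniform problems. \emph{Algorithmica} 11 (1994), 542--571.

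\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{LC} T. Lu and M. Chen. Simple and effective dynamic provisioning for power-proportional data centers. arXiv:1112.0442, 2011.

\bibitem{MMNP} D. Mata, H. A. Moreno-Franco, K. Noba and J.-L. P\'erez. On the bailout dividend problem with periodic dividend payments for spectrally negative Markov additive processes. arXiv:2207.01126, 2022.

\bibitem{MNPY} D. Mata L\'opez, K. Noba, J.-L. P\'erez and K. Yamazaki. Optimal dividends and capital injection: a general L\'evy model with extensions to regime-switching models. arXiv:2306.12374, 2023.

\bibitem{Noba} K. Noba. Stochastic control with dividend payments and capital injections for Markov additive processes. arXiv:2604.00190, 2026.

\bibitem{PY} J.-L. P\'erez and K. Yamazaki. On the optimality of periodic barrier strategies for a spectrally positive L\'evy process. \emph{Insurance Math. Econom.} 77 (2017), 1--13.

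\bibitem{Sz} M. Sz\"olgyenyi. Dividend maximization in a hidden Markov switching model. \emph{Stat. Risk Model.} 32 (2015), 143--158.

\bibitem{WYY} W. Wang, K. Yan and X. Yu. Optimal dividend and capital injection under spectrally positive Markov additive models. arXiv:2207.02661, 2022.

\end{thebibliography}

\end{document}
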